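# Exactness Has a Price: Learning Truthful Auctions for Five Additive Bidders Takes $2^{m^{\Omega(1)}}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard model of multi-item auction learning has additive bidders, independent item values, and one copy of each item. In this model, polynomially many samples suffice to learn a near-optimal auction that is *approximately* truthful in dominant strategies. Gonczarowski and Weinberg asked whether the approximation can be removed at polynomial cost. We show that it cannot. With five additive bidders and $m$ items, learning an exactly truthful auction whose revenue is within $1/m$ of the best such auction requires $2^{m^{\Omega(1)}}$ samples. This holds even if the learner knows every marginal but one and has unlimited computing power. The valuations are linear and supply is the only constraint, so all the difficulty must be created by the prior. We create it with two tools. Three bidders with two-point values can make revenue maximization enforce an arbitrary linear system. Exact incentives can then force an auction to decode a Cantor-distributed bid down to its last digit.

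**Keywords.** Sample complexity, Multi-item auctions, Additive valuations, Dominant strategies.

## 1 Introduction

A seller rarely knows the distribution of her buyers' values, and must design her auction from past observations (Cole and Roughgarden, 2014). The learned auction should earn nearly optimal revenue on new buyers. It should also be truthful on every bid profile, including profiles never observed. We study the statistical cost of this second requirement.

**Learning.** Optimal multi-item auctions have no known simple description. Nevertheless, Gonczarowski and Weinberg (2021) proved that, for independent item values, polynomially many samples suffice to nearly match their revenue with an approximately truthful auction. Their auction is exactly truthful when there is one bidder, or one parameter per bidder.

**Truthfulness.** Under Bayesian incentives, small violations can be repaired at a revenue cost polynomial in their size (Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2015; Cai et al., 2021). Dominant-strategy incentive compatibility (DSIC) is better suited to learning, because it does not refer to the unknown prior. It is the target of neural auction design, in approximate form (Dütting et al., 2019) and in exact form (Wang et al., 2024).

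**Combining Learning & Truthfulness.** Gonczarowski and Weinberg (2021, Open Problems 2 and 3) ask whether $\varepsilon$-DSIC auctions can be made DSIC at polynomially small cost, "even in an additive multi-item setting". They note that this would let their learning theorem output an exactly DSIC auction. The additive setting leaves little room for a counterexample, since neither the valuation functions nor the feasible outcomes can be designed.

**Our contributions.** We prove that exactly DSIC auctions for five additive bidders with independent items cannot be learned from polynomially many samples (Theorem 5.1). The same instances rule out any repair with loss $\varepsilon^{\Omega(1)}\mathrm{poly}(m)$ in the additive setting, even when the prior is known (Corollary 4.1). Both results cover randomized auctions that are truthful in expectation.

**Closely Related Work.** Dughmi et al. (2014) prove an exponential sample lower bound that relies on correlation between item values. Our values are independent. For product priors with small supports, polynomially many samples suffice for any bounded hypothesis class (Guo et al., 2021). Our priors have exactly one marginal with superpolynomial support. Two-point values were used by Daskalakis et al. (2014) to encode computationally hard problems in a single-bidder mechanism, and by Yao (2017) to separate Bayesian from DSIC revenue. We use them to enforce linear constraints on other bidders. Liu et al. (2026) study the computational complexity of exact DSIC optimization, whereas our bound is information-theoretic.

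## 2 Preliminary on Truthfulness & Learning

There are $n$ bidders and $m$ items. Bidder $i$ has values $v_i\in[0,1]^m$. An auction maps each bid profile to expected payments $p_i$ and allocation probabilities $X_{ij}\ge0$ with $\sum_iX_{ij}\le1$. The utility of bidder $i$ is $v_i\cdot X_i-p_i$. All auctions are individually rational (IR), meaning that truthful bidders have nonnegative utility at every profile.

**Incentive constraints.**

**Definition 2.1.** An auction is *$\varepsilon$-DSIC* if, at every profile, no bidder gains more than $\varepsilon$ by misreporting. It is *DSIC* if $\varepsilon=0$. For a prior $D$, we write $\mathrm{OPT}_\varepsilon(D)$ for the supremum of the expected revenue of $\varepsilon$-DSIC auctions, and $\mathrm{OPT}=\mathrm{OPT}_0$.

Fix the other bids in a DSIC auction. A bidder's truthful utility $u$ and allocation $X$ satisfy
$$u(v')\ge u(v)+(v'-v)\cdot X(v).\tag{1}$$
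Hence $X$ is *monotone*: $(v'-v)\cdot(X(v')-X(v))\ge0$. Adding $u(0)$ to the payments preserves DSIC and IR and makes them nonnegative, so we assume nonnegative payments. Conversely, subgradients of a convex nondecreasing function $u$ form a truthful IR rule with payments $v\cdot X(v)-u(v)+u(0)\ge0$ (Rochet, 1987).

**Learning from samples.**

**Definition 2.2.** A *product prior* makes all $nm$ values independent. A *learner* is a possibly randomized map from $N$ independent profiles drawn from such a prior to a DSIC auction.

Throughout, $L$ is a large integer. We write $O^*(A)$ for a quantity bounded in absolute value by $L^cA$, where $c$ is an absolute constant. In particular, $c$ does not depend on the small parameters $\eta$ and $q$ below. For a linear system, $\mathrm{viol}(\xi)$ is the sum of the violations of its inequalities at $\xi$.

## 3 A Market That Must Decode a Cantor Bid

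The construction has two phases. Phase 1 considers one agent who must be truthful in several *scenarios*, whose allocations are tied together by linear constraints. Phase 2 realizes the scenarios and constraints with four more additive bidders.

**Phase 1.** Let $k=\lceil\log_2(1280L)\rceil$, $M=4^k$ and $\eta\in(0,1)$. Let $S$ be the set of integers in $[0,M)$ whose base-4 digits are all 0 or 1. Note that $\max S<M/3$.

A *secret* is a function $C:\{0,1\}^{L-k}\to\{0,1\}$. Given independent uniform digits $a_1,\dots,a_L\in\{0,1\}$, the first coordinate of the agent's type is
$$s=\eta\Big(\sum_{i=1}^La_i4^{-i}+C(a_1,\dots,a_{L-k})\,4^{-L}\Big).$$
For each *level* $\ell\in\{k,\dots,L\}$, define
$$\sigma_\ell=\sum_{i=0}^{k-1}a_{\ell-i}4^i\in S,\qquad h_\ell=\eta4^{-\ell},\qquad J_\ell=2^{\ell-k},\qquad \beta_\ell=\frac{h_\ell}{4J_\ell}.$$
Thus $\sigma_\ell$ is a sliding window of $k$ digits.

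Every other coordinate has the form $\alpha(b)\,b$, where $b$ is an independent uniform bit and $\alpha(b)$ is its *scale*. There is a *root* bit $b_0$ of scale 1. Each level $\ell$ has:

- a *probe* bit $w_\ell$ of scale $\beta_\ell/8$;
- *pointer* bits $b_{\ell,0},\dots,b_{\ell,2k-1}$, where $b_{\ell,i}$ has scale $2^{i+1}\beta_\ell$.

The pointer bits encode $W_\ell=-1+\sum_i2^ib_{\ell,i}$. List the bits with the root first, then level by level. All scales except the first are at most $\eta$, and consecutive scales differ by a factor of at most $64M/\eta$.

Let $T_C$ be the product law of the type $t$. Let $\bar T=(T_0+T_1)/2$, where 0 and 1 denote the constant secrets.

A *state* $y$ consists of the following variables, all in $[0,1]$:

- a guess $g_b$ of each bit;
- guesses $\pi_\ell(r)$, $r\in S$, of each window, with $\pi_\ell(r)=0$ for $r\notin S$;
- auxiliary variables $\mu_\ell,\theta_\ell,\nu$;
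- an allocation $x^\omega$ for each scenario $\omega$, with one entry per coordinate of $t$.

For $v\in\{-1,\dots,M-2\}$, let $d_\ell(v)$ be the $\ell_1$ distance between the guesses of the level-$\ell$ pointer bits and the bits encoding $v$. It is affine in the guesses. The polytope $K$ of valid states is defined by
$$\sum_r\pi_\ell(r)=1,\qquad \pi_{\ell-1}(r)\le\pi_\ell(r^+)+\pi_\ell(r^++1)\quad(\ell>k,\ r\in S,\ r^+=4r\bmod M),\tag{2}$$
$$|\mu_\ell-\pi_\ell(v)|\le d_\ell(v),\qquad \Big|\nu-\sum_{r\ge v}\pi_k(r)\Big|\le d_k(v),\tag{3}$$
and by the table below. Unlisted bit entries of $x^\omega$ equal 0, and $x^\omega_s$ is free unless listed. In the links, $b'$ is the bit following $b$, and $\underline\alpha=\min\{\alpha(b),\alpha(b')\}$.

| Scenario | Allocation |
|---|---|
| root | $x_{b_0}=g_{b_0}$ |
| link$^+(b)$ | $x_b=\frac{\underline\alpha}{2\alpha(b)}\vartheta$ and $x_{b'}=\frac{\underline\alpha}{\alpha(b')}\vartheta$, with $\vartheta=\frac{g_b+g_{b'}}2$ |
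| link$^-(b)$ | $x_b=\frac{\underline\alpha}{2\alpha(b)}\vartheta$ and $x_{b'}=\frac{\underline\alpha}{\alpha(b')}(1-\vartheta)$, with $\vartheta=\frac{g_b+1-g_{b'}}2$ |
| sync$^+(\ell,r)$, $r\in S$ | $x_{w_\ell}=\pi_\ell(r)$ |
| sync$^-(\ell,r)$, $r\in S$ | $x_{w_\ell}=1-\pi_\ell(r)$ |
| top | $x_s=\nu/2$ and $x_{b_{k,i}}=(1-\frac1{8M})(1-\nu)$ for all $i$ |
| scan$(\ell)$ | $x_{w_\ell}=\mu_\ell$ and $x_{b_{\ell,i}}=\theta_\ell$ for all $i$ |

The numbers of variables and constraints are $O^*(1)$, as is the number $\Omega$ of scenarios.

An *exact solution* for $C$ is a map $y:\operatorname{supp}T_C\to K$ such that each $x^\omega$ is a selection of subgradients of a convex nondecreasing function $u^\omega$.

An *approximate solution* consists of a state $y(t)$ for each $t\in\operatorname{supp}\bar T$, not necessarily in $K$, together with monotone maps $\tilde x^\omega$ satisfying $\tilde x^\omega_s\in[0,1]$. Its error is
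$$e(t)=\mathrm{viol}(y(t))+\sum_\omega\|\tilde x^\omega(t)-x^\omega(t)\|_1.$$

**Proposition 3.1.** *(i) Every secret has an exact solution with $g_b=b$ for all $b$. (ii) There is an absolute constant $c_0$ such that every approximate solution satisfies*
$$\mathbb E_{\bar T}\big[\,|g_{b_0}-b_0|+e/\eta\,\big]\ge L^{-c_0}.$$

**Phase 2.** Identify the scenarios with the numbers $\omega\in\{1/\Omega,2/\Omega,\dots,1\}$. Let $K^+$ be the system in $\xi=(x,y,z,z')$ requiring all variables to lie in $[0,1]$, $y\in K$, and
$$\Omega^{-2}|x_j-x_j^\omega|\le z'-2\omega z+\omega^2\qquad\text{for all }j,\omega.\tag{4}$$
When $(z,z')=(\omega,\omega^2)$, constraint (4) says exactly that $x=x^\omega$.

Lemma A.2 turns $K^+$ into a collection of $O^*(1)$ items. Among them is a *port* for each variable $\xi_j$. Holding the share
$$Y_j=1-\gamma_j(1-\xi_j)\tag{5}$$
of that port represents the value $\xi_j$. The lemma supplies numbers $\gamma_j\in[\kappa,1]$ with $1/\kappa=O^*(1)$ and $\gamma_{x_s}=1$. It also supplies item sets $I_3,I_4,I_5$ and parameters $H_{ij},c_{ij}$.

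Let $q=\eta^3$ and $(q_3,q_4,q_5,q_2)=(q,q^2,q^3,q^7)$. The market has the following independent values. Unlisted values are zero.

| Bidder | Item | Value |
|---|---|---|
| 1 (agent) | port of $x_j$ | $1+\eta^2t_j/\gamma_{x_j}$ |
| 2 (selector) | port of $z$ | $1+\kappa(1+\omega)/\gamma_z$, with $\omega$ uniform |
| | port of $z'$ | $1-\kappa/\gamma_{z'}$ |
| | port of each $y_j$ | $2$, replaced by $1/q_2$ with probability $q_2$ |
| $i=3,4,5$ (enforcers) | $j\in I_i$ | $\frac{H_{ij}}{q_i(1-q_i)}+c_{ij}$, raised by $\frac{H_{ij}}{q_i^2}$ with probability $q_i$ |

A bidder is *high* if at least one of his rare values occurs, and *normal* otherwise. Finally, multiply all values by $q^7$, so that they lie in $[0,1]$. The prior is called $D_C$ when $t\sim T_C$, and $\bar D$ when $t\sim\bar T$.

## 4 Revenue guarantees

Knowing the secret is worth an inverse-polynomial amount of revenue.

**Theorem 4.1.** *Let $\eta=L^{-c}$ for a sufficiently large absolute constant $c$, and let $\tau=\eta^{24}$. For all large $L$, the priors $D_C$ and $\bar D$ are product priors for five additive bidders and at most $1/\tau$ items. They differ only in one marginal, and for every secret $C$,*
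$$\mathrm{OPT}(D_C)\ge\mathrm{OPT}(\bar D)+3\tau.$$

*Proof sketch.* The gain from bundling an enforcer's items is a sum of pairwise minima, which penalizes unequal shares. Together with the supply constraints, this enforces $K^+$. The selector's value for the port of $z$ chooses the scenario. His rare high values penalize any dependence of $y$ on the scenario. The agent's payment rewards a correct guess of the root bit. Exact solutions therefore attain a revenue benchmark, and any auction near that benchmark gives an approximate solution with small error. Proposition 3.1 concludes. ∎

**Corollary 4.1.** *For $\varepsilon=4^{-L}$, we have $\mathrm{OPT}_\varepsilon(\bar D)\ge\mathrm{OPT}(\bar D)+3\tau$.*

**Discussion.** For additive bidders with independent items, there is thus no bound $\mathrm{OPT}_\varepsilon-\mathrm{OPT}\le\varepsilon^a\,\mathrm{poly}(n,m)$ with a constant $a>0$. This answers Open Problem 3 of Gonczarowski and Weinberg (2021) negatively in the additive setting. It also answers their Open Problem 2, read with the polynomial dependence on $n$ and $m$ that Problem 3 makes explicit. The priors in Theorem 4.1 can be coupled to differ by at most $4^{-L}$ in one value. Optimal Bayesian revenue changes only exponentially little under such a perturbation (Brustle et al., 2020).

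## 5 Sample complexity guarantees

Each sample reveals at most one bit of the secret, which gives our main result.

**Theorem 5.1.** *In the setting of Theorem 4.1, consider any learner using $N\le2^{L/2}$ samples. There is a secret $C$ such that, on samples from $D_C$, the learner's auction has revenue at least $\mathrm{OPT}(D_C)-\tau$ with probability at most $2^{-L/2}$.*

*Proof sketch.* Draw $C$ uniformly. Given the sample, almost all of its $2^{L-k}$ bits remain independent and uniform. The learned auction's revenue on $D_C$ therefore concentrates around its revenue on $\bar D$, which is at most $\mathrm{OPT}(\bar D)$. ∎

**Corollary 5.1.** *There is a constant $a>0$ such that, for all large $m$, learning a DSIC auction within $1/m$ of $\mathrm{OPT}$ with probability $1/2$ requires at least $2^{m^a}$ samples, for five additive bidders with independent values in $[0,1]$ for $m$ items.*

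**Discussion.** If the learner may output a $(1/m)$-DSIC auction, $\mathrm{poly}(m)$ samples reach the same benchmark (Gonczarowski and Weinberg, 2021, Theorem 11). The whole increase is therefore due to exact truthfulness.

## 6 Perspectives

One additive bidder needs only polynomially many samples, and five need superpolynomially many. We do not settle the cases of two, three or four additive bidders. Our construction also uses a growing number of items, so it does not determine the dependence on the accuracy for fixed $m$. Finally, the hard marginal is irregular at every scale. It would be useful to find the weakest regularity condition that restores polynomial sample complexity.

---

# APPENDIX

## ORGANIZATION OF THE APPENDIX

Appendix A analyzes the enforcers and the selector. Appendix B proves Proposition 3.1. Appendices C and D prove the results of Sections 4 and 5. Values are left unscaled until the end of the proof of Theorem 4.1.

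## A TECHNICAL LEMMAS

The first lemma computes the revenue available from one enforcer.

**Lemma A.1.** *Consider $r=O^*(1)$ items with $1\le H_j=O^*(1)$ and $c_j=O^*(1)$. Let $q$ be at most a sufficiently small inverse power of $L$. A bidder has values $v_j=\frac{H_j}{q(1-q)}+c_j$, each independently raised by $H_j/q^2$ with probability $q$. For $X\in[0,1]^r$, put $\zeta_j=H_j(1-X_j)$ and define the concave function*
$$\Psi(X)=c\cdot X+\sum_{j<j'}\min(\zeta_j,\zeta_{j'}).$$
*There is a number $R=O^*(1/q)$ such that:*

1. *Every truthful IR mechanism with expected allocation $X$ earns at most $R+\Psi(X)+O^*(q)$.*
2. *For every $X$, some menu gives $X$ to the normal type and earns at least $R+\Psi(X)-O^*(q)$.*
3. *Pricing each item at its raised value earns at least $R-O^*(1)$, and the normal type buys nothing.*

*Proof.* Index types by their set $A$ of raised values. A type with $|A|=i$ has probability $P_i=q^i(1-q)^{r-i}$. Set $R=(P_1q^{-2}+r)\sum_jH_j$. Claim 3 holds because those prices earn at least $\sum_jH_j/q$.

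For claim 1, the expected allocation is within $O^*(q)$ of $X(\emptyset)$, and $\Psi$ is $O^*(1)$-Lipschitz. So we may take $X=X(\emptyset)$. IR and (1), applied along $\emptyset,\{j\},\{j,j'\}$, give
$$\begin{aligned}p(\emptyset)&\le v\cdot X,\\ p(\{j\})&\le v\cdot X(\{j\})+\zeta_j/q^2,\\ p(\{j,j'\})&\le\|v\|_1+\big[\zeta_j+H_{j'}(1-X_{j'}(\{j\}))\big]/q^2.\end{aligned}$$
Name each pair so that $\zeta_j\le\zeta_{j'}$. Types with $|A|\ge3$ contribute $O^*(q)$ in total. Moreover,
$$P_0v_j-P_1H_j/q^2=P_0c_j,\qquad P_1v_j=H_j+O^*(q),\qquad P_2/q^2=1+O^*(q),\qquad P_2\|v\|_1=O^*(q).$$
Up to $O^*(q)$, the revenue is therefore at most
$$P_1q^{-2}\sum_jH_j+c\cdot X+\sum_jH_jX_j(\{j\})+\sum_{\{j,j'\}}\big[\zeta_j+H_{j'}+H_jX_j(\{j'\})\big],$$
because the terms $H_{j'}X_{j'}(\{j\})$ cancel. Bounding $X_j(\{j\})$ and $X_j(\{j'\})$ by 1 gives $R+\Psi(X)$.

For claim 2, offer for each $\lambda\ge0$ the allocation $X^\lambda_j=X_j+\min(\zeta_j,\lambda)/H_j$ at price $v\cdot X^\lambda+\lambda/q^2$. Type $A$ has utility
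$$q^{-2}\Big[\sum_{j\in A}\big(H_jX_j+\min(\zeta_j,\lambda)\big)-\lambda\Big].$$
This is maximal and nonnegative at $\lambda=\max_{j\in A}\zeta_j$, taken to be 0 for $A=\emptyset$. With these choices, all the bounds above are tight except for the negligible term $\|v\|_1$. ∎

Three such bidders can enforce any linear system.

**Lemma A.2.** *Consider $O^*(1)$ linear inequalities in $O^*(1)$ variables $\xi$, including $0\le\xi\le1$, with coefficients in $[-2,2]$ and right-hand sides $O^*(1)$. There exist:*

- *$O^*(1)$ items, including a port for each variable;*
- *numbers $\gamma_j\in[\kappa,1]$ with $\gamma_1=1$ and $1/\kappa=O^*(1)$;*
- *item sets $I_i$ and functions $\Psi_i$ as in Lemma A.1, for $i=3,4,5$;*
- *a constant $R_0$,*

*with the following property. Feasibly allocate $X_i$ to each enforcer and shares $Y_j$ of the ports to outsiders, and define $\xi$ by (5). Then*
$$F:=\sum_i\Psi_i(X_i)+\sum_jY_j\le R_0-2\kappa\,\mathrm{viol}(\xi).$$
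*For every solution $\xi$ of the system, some feasible choice of the $X_i$ gives $F=R_0$.*

*Proof.* Let $P=O^*(1)$ bound the number of variables and the absolute values of the right-hand sides.

*Circuits.* We compute the left-hand sides using auxiliary variables $Z$, each owned by an enforcer. There are four kinds of gates:

- inputs, $Z=\xi_j$;
- scalings, $\lambda Z+Z'=0$ with $\lambda\in[1,5]$;
- additions, $Z+Z'+Z''=0$;
- tests, $Z\le b$.

The variables in a gate must have distinct owners. A scaling with $\lambda=1$ changes both sign and owner, so at most three scalings copy a variable to any owner with either sign. For each inequality, write each term $a_j\xi_j$ as $(3+a_j)\xi_j-3\xi_j$, add fresh copies of the terms one at a time, and test the result.

This uses $G=O^*(1)$ variables, all bounded by $8P$ when $0\le\xi\le1$. Each path through the circuit has at most one scaling with $\lambda\ne1$. Hence, for arbitrary values of $\xi$ and the $Z$'s, $\mathrm{viol}(\xi)$ is $O^*(1)$ times the total violation of the gates.

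*Items.* Number the variables so that the input for $\xi_1$ comes first. Give it the offset $O_Z=0$, and give the $g$-th variable, for $g\ge2$, the offset $O_Z=20P(10G+g)$. Each gate becomes an item, valued by the owners of its variables. The owner of $Z$ is meant to hold the share $1-(O_Z+Z)/H$, so that his $\zeta$ equals $O_Z+Z$. The parameters $H$ are as follows.

| Gate | $H$ |
|---|---|
| input (the port of $\xi_j$) | $O_Z+1$, and we set $\gamma_j=1/H$ |
| scaling | $O_Z+O_{Z'}/\lambda$ for $Z$, and $\lambda O_Z+O_{Z'}$ for $Z'$ |
| addition | $(O_Z+O_{Z'}+O_{Z''})/2$ for all three |
| test | $O_Z+b$ |

For an equality gate, the intended shares (including $Y_j$ on a port) sum to $1-\delta/H'$. Here $\delta$ is the residual of the gate and $H'$ is one of its parameters. For a test, the share is nonnegative exactly when $Z\le b$.

At a solution of the system, all shares lie in $[0,1]$. For additions, this follows from $O_Z+Z\le228PG\le H$. The numbers $O_Z+Z$ are also increasing in the numbering of the variables.

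*Linear terms.* Group each enforcer's items by the variable they represent. Consider the sum of minima in $\Psi_i$. Replace each minimum by the $\zeta$ of the earlier group, or by the average of the two $\zeta$'s if they are in the same group. This gives an affine majorant of the sum, and we write $\Gamma_i\ge0$ for the difference. Then $\Gamma_i\ge|\zeta_j-\zeta_{j'}|/2$ for any two items of one group. Also, $\Gamma_i=0$ if $\zeta$ is constant on groups and increasing across them.

Choose $c_{ij}=O^*(1)$ so that
$$\Psi_i(X_i)=\text{const}+\sum_{j\in I_i\text{ not a test}}X_{ij}-\Gamma_i.$$
Then $F=R_0-U-\sum_i\Gamma_i$ for a constant $R_0$, where $U\ge0$ is the total unallocated share of the non-test items. The intended allocation of a solution gives $F=R_0$.

For any feasible allocation, read each $Z$ from one item of its group. Every gate then has violation $O^*(U+\sum_i\Gamma_i)$, and so $\mathrm{viol}(\xi)=O^*(R_0-F)$. Take $\kappa$ to be a sufficiently small inverse power of $L$. ∎

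It remains to treat the selector.

**Lemma A.3.** *Consider a truthful IR mechanism for the selector. Let $Y(\omega)$ be his shares of the ports of $y,z,z'$ at the normal type $\omega$, and define $(y,z,z')(\omega)$ by (5). For a constant $R_2=O^*(1)$, the revenue is at most*
$$R_2+\mathbb E_\omega\big[\|Y(\omega)\|_1-\kappa(z'-2\omega z+\omega^2)\big]-\sum_j\gamma_{y_j}\big(\max_\omega y_j-\mathbb E_\omega y_j\big)+O^*(q_2).$$
*For any fixed state $y$, some menu gives $(y,\omega,\omega^2)$ to each normal type $\omega$ and attains this bound up to $O^*(q_2)$.*

*Proof.* Normal types differ in one coordinate, so we use the virtual-value calculation of Myerson (1981). Summing (1) over consecutive types gives $\mathbb E_\omega u\ge\mathbb E_\omega[(1-\omega)\kappa Y_z/\gamma_z]$. The average payment of the normal types is therefore at most
$$\mathbb E_\omega\Big[(1+2\kappa\omega/\gamma_z)Y_z+(1-\kappa/\gamma_{z'})Y_{z'}+2\sum_jY_{y_j}\Big].\tag{6}$$
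A type that is high only on $y_j$ can imitate any normal type, so he pays at most $(1-\max_\omega Y_{y_j})/q_2+O^*(1)$. Types with two or more high values contribute $O^*(q_2)$. Summing these contributions and substituting (5) gives the bound.

For the shares encoding $(y,\omega,\omega^2)$, the share $Y_z$ is increasing in $\omega$. Thus (6) is attained by the payments that make the downward constraints and the lowest type's IR constraint tight.

Let $V=O^*(1)$ bound a normal type's total value. For each $j$, also offer the whole port of $y_j$ at price $(1-Y_{y_j})/q_2-V$, provided this price is at least 2. Normal types do not prefer these options. A type high only on $y_j$ weakly prefers option $j$ to all others whenever it is offered. In either case he pays at least $(1-Y_{y_j})/q_2-V-2$, which completes the proof. ∎

## B DETAILS ON THE INCENTIVE ANALYSIS

### B.1 Proof Outline

For part (i) of Proposition 3.1, we exhibit the convex functions. For part (ii), we show that an approximate solution with small error must:

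1. guess every bit correctly;
2. guess each window without using that level's pointer or probe;
3. guess the first window correctly;
4. lose very little accuracy as the window slides.

It then determines the last digit from the type, which is impossible under $\bar T$.

At level $\ell$, the prefix $(a_1,\dots,a_{\ell-k})$ splits the support of $s$ into $J_\ell$ *blocks*, numbered in increasing order. In block $j$ we can write
$$s/h_\ell=o_j+\sigma_\ell+\delta,\qquad 0\le\delta\le1/2.\tag{7}$$
For $\ell<L$, the $o_j$ are distinct multiples of $M$, and $\delta$ collects the later digits and the secret bit. For $\ell=L$, we include the secret bit in $o_j$ and take $\delta=0$. In both cases $o_{j+1}-o_j\ge M-1$.

### B.2 Proof of Proposition 3.1(i)

Set
$$g_b=b,\qquad \pi_\ell(r)=\mathbf 1\{r=\sigma_\ell\},\qquad \mu_\ell=\mathbf 1\{W_\ell=\sigma_\ell\},\qquad \nu=\mathbf 1\{\sigma_k\ge W_k\}.$$
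Then (2) and (3) hold. The variables $\theta_\ell$ and the free entries $x^\omega_s$ are defined by the subgradients below. We regard bits and pointers as affine functions of $t$.

*Root.* Take $u=(b_0-1)_+$.

*Links.* In link$^+$, $\vartheta$ is a nondecreasing function of $b/2+b'$. Take $u=\underline\alpha\,\phi(b/2+b')$, where $\phi$ is convex, has slopes in $[0,1]$, and has these values of $\vartheta$ as subgradients. In link$^-$, $\vartheta$ is nondecreasing in $b/2-b'$, and we similarly take $u=\underline\alpha[\phi(b/2-b')+b']$.

*Top.* Put $\lambda=1-\frac1{8M}$ and
$$I=s/h_k-\lambda W_k=\sigma_k-W_k+\delta+\frac{W_k}{8M}.$$
Then $I\ge-1/8$ when $\nu=1$, and $I\le-3/8$ when $\nu=0$. Take $u=\frac{h_k}2[(I+1/4)_++\lambda W_k]$.

*Scan.* Fix $\ell$ and write $v=s/h_\ell$. In block $j$, $v$ lies within $M/5$ of $o_j+M/5$. Define
$$m_i=\frac{o_i+o_{i+1}}2+\frac M5,\qquad A_j(v)=4\sum_{i<j}(v-m_i),\qquad f(c,w)=\max\Big\{\frac12+\frac w8,\ \Big|c+\frac14\Big|\Big\},$$
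$$u=\beta_\ell\Big[v+W_\ell+\max_{j\le J_\ell}\big\{A_j(v)+f(W_\ell-v+o_j,\,w_\ell)\big\}\Big].$$

The point $m_i$ separates blocks $i$ and $i+1$. Every support point is at distance at least $(o_{i+1}-o_i)/2-M/5\ge(o_{i+1}-o_i)/4$ from it. Thus, in block $j$, we have $A_j(v)-A_{j'}(v)\ge|o_j-o_{j'}|$. Since $f$ is 1-Lipschitz in $c$, the outer maximum is attained at $j$.

By (7), the first argument of $f$ is then $c=W_\ell-\sigma_\ell-\delta$. The quantity $|c+1/4|$ is at most $1/4$ if $W_\ell=\sigma_\ell$, and at least $3/4$ otherwise. So the active affine piece has slope $\mu_\ell$ in the probe coordinate.

Every affine piece has probe slope 0 or 1 and a common slope in $\{0,\frac12,1\}$ on the pointer coordinates. The latter defines $\theta_\ell$. Its slope in $s$ lies in $[0,(4J_\ell-2)/(4J_\ell)]$. Hence $u$ has all the required properties.

*Sync.* For sync$^+(\ell,r)$, replace $W_\ell$ by the constant $r$ in the scan function. For sync$^-(\ell,r)$, also replace $f$ by $\max\{1/2,\ |c+1/4|+w/8\}$. The same argument applies. ∎

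### B.3 Proof of Proposition 3.1(ii)

Let $\Lambda=\mathbb E_{\bar T}[|g_{b_0}-b_0|+e/\eta]$. In Steps 1–4, expectations are under one of $T_0,T_1$. Each has density at most 2 with respect to $\bar T$. Monotonicity of $\tilde x^\omega$ gives
$$(t'-t)\cdot\big(x^\omega(t')-x^\omega(t)\big)\ge-\|t'-t\|_\infty\big(e(t)+e(t')\big).\tag{8}$$

**Step 1: the bits are guessed correctly.** Write $\epsilon_b=|g_b-b|$. Take consecutive bits $b,b'$, and let $\rho\le64M/\eta$ be the ratio of the larger scale to the smaller.

Let $t,t'$ agree except that $(b,b')=(1,0)$ in $t$ and $(0,1)$ in $t'$. Applying (8) to link$^+$ gives $\vartheta(t)-\vartheta(t')\le2\rho(e(t)+e(t'))$. Equivalently,
$$\epsilon_{b'}(t)+\epsilon_{b'}(t')\le\epsilon_b(t)+\epsilon_b(t')+4\rho\big(e(t)+e(t')\big).$$
Link$^-$ gives the same inequality for the pair $(1,1),(0,0)$. Therefore $\mathbb E\epsilon_{b'}\le\mathbb E\epsilon_b+4\rho\,\mathbb Ee$. The coefficient of $\mathbb E\epsilon_b$ is one, so errors only add along the list of bits. Hence $\bar e:=e+\sum_b\epsilon_b$ satisfies $\mathbb E\bar e=O^*(\Lambda)$.

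**Step 2: window guesses ignore the pointer and the probe.** The level-$\ell$ *fiber* of $t$ is the set of $2M$ types obtained by varying $W_\ell$ and $w_\ell$. Let $e_\ell(t)$ be the sum of $\bar e$ over this fiber. Then $\mathbb Ee_\ell=O^*(\Lambda)$.

For $t,t'$ in one fiber with different probes, (8) applied to sync$^+$ and sync$^-$ gives
$$|\pi_\ell(r;t)-\pi_\ell(r;t')|\le8M\big(e(t)+e(t')\big).$$
Types with equal probes are compared through a third type. Combining this with (3), every $t'$ in the fiber of $t$ with pointer $v$ satisfies
$$\mu_\ell(t')=\pi_\ell(v;t)+O^*(e_\ell(t)),\qquad\text{and, if }\ell=k,\qquad \nu(t')=\sum_{r\ge v}\pi_k(r;t)+O^*(e_k(t)).\tag{9}$$

**Step 3: the first window is correct.** Let $t^-$ and $t^+$ be obtained from $t$ by setting the first $k$ digits to all zeros and all ones. Consider two types in the level-$k$ fibers of $t,t^-,t^+$, with errors $e,e'$. Suppose their values of $I$, defined in B.2, satisfy $I'-I\ge1/(8M)$. Then (8) for the top scenario gives
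$$\nu'\ge\nu-16M^2(e+e').$$

Give both $t$ and $t^-$ a pointer equal to their own window. Their values of $I$ then differ by $\sigma_k/(8M)$. By (9) and (2),
$$\sum_{r\ge\sigma_k}\pi_k(r;t)\ge1-O^*\big(e_k(t)+e_k(t^-)\big).$$
Next give both $t$ and $t^+$ a pointer equal to their own window plus one. Their values of $I$ differ by $(\max S-\sigma_k)/(8M)$, so
$$\sum_{r>\sigma_k}\pi_k(r;t)\le O^*\big(e_k(t)+e_k(t^+)\big).$$
The first bound is immediate if $t=t^-$, and the second if $t=t^+$. The laws of $t^\pm$ have density at most $2^k$ with respect to that of $t$. Thus $\mathbb E\pi_k(\sigma_k)\ge1-O^*(\Lambda)$.

**Step 4: the window slides.** Let $\sigma_\ell^*$ be $\sigma_\ell$ with its last digit flipped. We claim that
$$\mathbb E\,\pi_\ell(\sigma_\ell^*)\le128\cdot2^{-k}+O^*(\Lambda).\tag{10}$$

Fix the digits after position $\ell$, all bits outside level $\ell$, and a sign $c\in\{-1,1\}$. Run through the $2^\ell$ remaining values of $s$ in increasing order. Call a value *open* if $\sigma_\ell+c=\sigma_\ell^*$, and *closed* otherwise. Open and closed values alternate. At a closed value, $\sigma_\ell+c$ is congruent to 2 or 3 modulo 4, so it is not in $S$.

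Complete each value to a type by setting $W_\ell=\sigma_\ell+c$, with $w_\ell=0$ if the value is open and $w_\ell=1$ if it is closed. By (3), $\mu_\ell\le\bar e$ at closed types. Along this path, consider
$$\psi=4J_\ell\,\tilde x_s^{\,\mathrm{scan}(\ell)}+2\theta_\ell\in[0,4J_\ell+2].$$

Let $\Delta$ denote the increment between consecutive types, whose errors are $e,e'$, and let $D=\Delta s/h_\ell$. We use monotonicity in the scan scenario, keeping the actual entry $\tilde x_s$ and replacing only the bit entries by their prescribed values. After division by $\beta_\ell$, this gives
$$4J_\ell D\,\Delta\tilde x_s+2\,\Delta W_\ell\,\Delta\theta_\ell+\tfrac18(\mu_{\rm closed}-\mu_{\rm open})\ge-M(e+e').\tag{11}$$

Inside a block, $\Delta W_\ell=D\ge1$. Hence
$$\Delta\psi\ge\frac{\mu_{\rm open}}{8D}-O^*(\bar e+\bar e').$$
For each open type, the step joining it to the type with the flipped last digit has $D=1$.

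Between blocks, $D\ge2M/3$ and $|\Delta W_\ell|\le M/3$. Then (11) gives $4J_\ell\Delta\tilde x_s\ge-2-O^*(e+e')$, so $\Delta\psi\ge-4-O^*(e+e')$.

Summing along the path,
$$\frac18\sum_{\rm open}\mu_\ell\le(4J_\ell+2)+4(J_\ell-1)+O^*\Big(\sum_{\rm path}\bar e\Big)\le8J_\ell+O^*\Big(\sum_{\rm path}\bar e\Big).$$
Divide by $2^\ell=2^kJ_\ell$, apply (9), and average over the fixed digits and bits. We obtain
$$\mathbb E\big[\mathbf 1\{\sigma_\ell^*=\sigma_\ell+c\}\,\pi_\ell(\sigma_\ell^*)\big]\le64\cdot2^{-k}+O^*(\Lambda).$$
Adding the two signs proves (10).

**Conclusion.** By (2), $\pi_\ell(\sigma_\ell)\ge\pi_{\ell-1}(\sigma_{\ell-1})-\pi_\ell(\sigma_\ell^*)-e$. Since $2^k\ge1280L$, Steps 3 and 4 yield
$$\mathbb E\,\pi_L(\sigma_L)\ge0.9-O^*(\Lambda)\qquad\text{under both }T_0\text{ and }T_1.$$

However, the types with $a_L=1$ under $T_0$ are exactly the types with $a_L=0$ under $T_1$. They have probability $1/2$ under each law, and the two laws assign them different windows $\sigma_L$. Since $\sum_r\pi_L(r)\le1+e$, the two expectations sum to at most $3/2+O^*(\Lambda)$. Thus $0.3\le O^*(\Lambda)$, which proves the claim. ∎

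## C REVENUE PROOFS

### C.1 Proof Outline

Let $R_3,R_4,R_5$ be the constants of Lemma A.1 for the three enforcers, and set
$$R^*=R_0+R_2+R_3+R_4+R_5+\frac{\eta^2}{2\Omega}.$$
We show that $R^*$ is nearly attained under every $D_C$, and that every DSIC auction falls short of it under $\bar D$.

### C.2 Proof of Theorem 4.1

**Lower bound for $D_C$.** Take the exact solution of B.2. We give each bidder a menu that depends only on the other bids and includes the null option, and let him choose optimally. This ensures DSIC and IR. Ties are broken as in the constructions above. If another bid lies outside its support, the bidder has only the null option. Otherwise the menus are as follows.

*All other bidders are normal.*

- In scenario $\omega$, the agent is offered, for each $t\in\operatorname{supp}T_C$, the shares $Y$ encoding $x^\omega(t)$ at price $\|Y\|_1+\eta^2[t\cdot x^\omega(t)-u^\omega(t)+u^\omega(0)]$.
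- The selector gets the menu of Lemma A.3 for $y(t)$.
- Enforcer $i$ gets the menu of Lemma A.1(2) for the allocation $X_i$ that Lemma A.2 assigns to the solution $(x^\omega(t),y(t),\omega,\omega^2)$ of $K^+$.

*Some other bidder is high.*

- The agent and the selector have only the null option.
- Enforcer $i$ has only the null option if some high bidder $i'$ has $q_{i'}<q_i$. Otherwise he faces the prices of Lemma A.1(3).

When all bidders are normal, the agent's own option is optimal and IR by the subgradient property, and the allocation is feasible by Lemma A.2. At every other profile, at most one bidder receives anything. So the auction is feasible.

Compare each bidder's revenue with what he would pay if he always faced the first kind of menu. The agent and the selector lose $O^*(1)$ with probability $O^*(q)$. Enforcer $i$ loses $O^*(1/q_i)$ with probability $O^*(q\,q_i)$, and $O^*(1)$ with probability $O^*(q)$. The total loss is $O^*(q)$.

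The bracket in the agent's price is nonnegative and equals $b_0$ in the root scenario. Lemmas A.1–A.3 therefore give
$$\mathrm{OPT}(D_C)\ge R^*-O^*(q).\tag{12}$$

**Upper bound for $\bar D$.** Fix a DSIC auction. For each agent type $t$ and normal selector type $\omega$, average the allocation over the enforcers' types. The result is feasible. Apply (5) to the agent's shares of the $x$-ports and the selector's shares of the other ports. This defines $\xi(t,\omega)=(x,y,z,z')(t,\omega)$.

Let $\tilde x^\omega(t)=x(t,\omega)$. By (1) and the form of the agent's values, $\tilde x^\omega$ is monotone. Since $\gamma_{x_s}=1$, we also have $\tilde x^\omega_s\in[0,1]$. Let $y(t)$ be the coordinatewise maximum of $y(t,\omega)$ over $\omega$, clipped to $[0,1]$. These maps form an approximate solution, whose error we denote by $e$.

When the selector is high, the other bidders contribute $O^*(q^7\cdot q^{-6})=O^*(q)$ to the expected revenue. When he is normal, apply (1) to agent types that differ in $b_0$. Since the other coordinates of $t$ are at most $\eta$, the agent's expected payment is at most his expected total share of the $x$-ports plus
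$$\eta^2\,\mathbb E\big[(2b_0-1)\,x_{b_0}(t,\omega)\big]+O^*(\eta^3).$$

Apply Lemma A.1(1) and Lemma A.3 for each fixed profile of the other bids. Both bounds are concave in the allocation, so they also hold for the averaged allocation. Adding them and using Lemma A.2 gives
$$\mathrm{Rev}\le R^*-\frac{\eta^2}{2\Omega}+\eta^2\,\mathbb E[(2b_0-1)x_{b_0}]-\kappa Q+O^*(\eta^3),\tag{13}$$
where
$$Q=\mathbb E\big[2\,\mathrm{viol}(\xi)+z'-2\omega z+\omega^2\big]+\mathbb E_t\sum_j\big(\max_\omega y_j-\mathbb E_\omega y_j\big).$$

By (4), the first integrand is at least $\mathrm{viol}(\xi)+\Omega^{-2}\|x-x^\omega\|_\infty$, with $x^\omega$ read from $y(t,\omega)$. Also, each $y_j(t,\omega)$ is within $\Omega(\max_\omega y_j-\mathbb E_\omega y_j)$ of its maximum. The effect of clipping is controlled by $\mathrm{viol}(\xi)$. Consequently $\mathbb Ee=O^*(Q)$.

In $K$, we have $x^\omega_{b_0}=g_{b_0}$ in the root scenario and $0\le x^\omega_{b_0}\le\eta$ in all others. Thus
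$$\mathbb E[(2b_0-1)x_{b_0}]\le\frac1\Omega\Big(\frac12-\mathbb E|g_{b_0}-b_0|\Big)+\eta+\mathbb Ee.$$

When $\eta$ is a sufficiently small inverse power of $L$, we have $\kappa Q\ge(\eta+\eta^2)\mathbb Ee$. Substituting in (13) and using Proposition 3.1(ii),
$$\mathrm{Rev}\le R^*-\frac{\eta^2}\Omega\,\mathbb E\big[|g_{b_0}-b_0|+e/\eta\big]+O^*(\eta^3)\le R^*-\frac{\eta^2L^{-c_0}}\Omega+O^*(\eta^3).\tag{14}$$

The exponents hidden in $O^*$ do not depend on $\eta$. So, for $\eta=L^{-c}$ with $c$ large, (12) and (14) leave a gap of at least $3\eta^3$. For such $c$, all values lie in $[0,q^{-7}]$ and there are at most $\eta^{-24}$ items. Multiplying the values by $q^7=\eta^{21}$ gives a gap of $3\tau$. ∎

### C.3 Proof of Corollary 4.1

Under $\bar D$, the agent's value for the port of $x_s$ is distributed as $V+\delta B$. Here $V$ has the corresponding marginal of $D_0$, $B$ is an independent uniform bit, and $0<\delta\le4^{-L}$.

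Take any DSIC auction. Before running it, replace the agent's bid on that item by a draw of $V$ conditional on $V+\delta B$ being equal to the bid. Leave bids outside the support unchanged.

The new auction earns on $\bar D$ what the old one earns on $D_0$. It remains DSIC and IR for the other bidders. A truthful bid of the agent is lowered by at most $\delta$ in one coordinate, so the auction is IR and $\delta$-DSIC for him. Thus $\mathrm{OPT}_\varepsilon(\bar D)\ge\mathrm{OPT}(D_0)$, and Theorem 4.1 applies. ∎

## D SAMPLE COMPLEXITY PROOFS

### D.1 Proof of Theorem 5.1

Draw $C$ uniformly and let $J=2^{L-k}$. Condition on the sample, on the learner's randomness, and on the values of $C$ at the at most $N$ sampled prefixes $(a_1,\dots,a_{L-k})$. The learned auction is now fixed, and the remaining bits of $C$ are independent and uniform.

Let $r(a,b)\in[0,m]$ be the auction's expected revenue given the prefix $a$ and the secret bit $b$. Then
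$$\mathrm{Rev}(D_C)=\frac1J\sum_ar(a,C(a)),\qquad \frac1J\sum_a\frac{r(a,0)+r(a,1)}2=\mathrm{Rev}(\bar D)\le\mathrm{OPT}(\bar D).$$

For large $L$, the conditional mean of $\mathrm{Rev}(D_C)$ is at most $\mathrm{OPT}(\bar D)+mN/J\le\mathrm{OPT}(\bar D)+\tau$. Its conditional variance is at most $m^2/J$. By Theorem 4.1, success requires $\mathrm{Rev}(D_C)\ge\mathrm{OPT}(\bar D)+2\tau$. Chebyshev's inequality bounds the probability of this event by $m^2/(J\tau^2)\le2^{-L/2}$. The bound holds on average over $C$, and hence for some fixed secret. ∎

### D.2 Proof of Corollary 5.1

Given $m$, take $L=\lfloor m^{1/(24c)}\rfloor$ and add worthless items until there are $m$ in total. Then $1/m\le\tau$. By Theorem 5.1, success probability $1/2$ requires more than $2^{L/2}$ samples, which is at least $2^{m^a}$ for $a=1/(25c)$ and large $m$. ∎
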